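# GAP VARIATION DETERMINES THE VALUE OF HINTS IN OPTIMISTIC MIRROR DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Better hints do not always reduce the loss of optimistic mirror descent. For a log barrier on a polytope, bounded hints are known to have a summable effect if cumulative costs expose one vertex with a linear margin. We remove this hypothesis and determine the effect of hints, up to constant factors, in every round of every bounded cost sequence. It is the change in the vector of inverse vertex gaps. Hence all hint policies have absolutely summable loss differences if and only if this vector has finite total variation. In that case an explicit formula gives their regret up to a bounded term. The proof shows that the action map is globally bi-Lipschitz equivalent to the inverse gaps, for every polytope and every power barrier. At a vertex, the sharp requirement on a margin $\gamma_t$ for the log barrier is $\sum_t(1+\gamma_t)^{-2}<\infty$. The controller reduces to any exposed face with no restriction on tangential costs. For i.i.d. costs, the total value of hints is either finite or of order $\sqrt T$, and under a density assumption we compute the exact $\sqrt T$ regret coefficient.

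## 1 INTRODUCTION

Optimistic online algorithms use a prediction of the next cost, and their regret bounds improve with its accuracy (Rakhlin & Sridharan, 2013). An improved bound need not mean an improved loss. Anonymous (2026, Theorem 4) made this precise for fixed-step mirror descent with a log barrier on a polytope. If cumulative costs expose a vertex $v$ with a margin proportional to $t$, then any two bounded hint policies have absolutely summable loss differences. Each has regret $(\nu_v/\eta)\log T+O(1)$, where $\nu_v$ is the barrier weight active at $v$ and $\eta$ is the step size.

That theorem gives a sufficient condition. It does not cover slowly growing margins, gaps that grow at different rates, ties, or a changing leader. We ask how much hints can change the loss on an arbitrary bounded cost sequence, and we answer with a quantity computed from the costs alone.

**Contributions.** Let $\Delta_w$ be the cumulative suboptimality of vertex $w$, multiplied by the step size. For the log barrier, the relevant quantity is the total variation $W_T$ of the vector $(1/(1+\Delta_w))_w$ over $T$ rounds.

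- Distances between actions are comparable to distances between inverse-gap vectors, uniformly up to the boundary (Theorem 1).
- With hints of norm at most $H$, the attainable losses form an interval of length $\Theta(HW_T)$, located by an explicit common term. Policy equivalence holds exactly when $W_\infty<\infty$, and $d+1$ constant hints detect its failure. This is our main result (Theorem 2).
- The linear vertex margin can be lowered to $t^\alpha$ exactly when $\alpha>1/2$ (Corollary 3).
- The face reduction of Anonymous (2026, Theorem 5), proved for simplices with bounded tangential cost sums, extends to all faces of all polytopes without that bound. Its logarithmic error is attained (Theorem 4).
- For i.i.d. costs, either $W_\infty<\infty$ or $\mathbb EW_T=\Theta(\sqrt T)$. In the second case, a density assumption gives an exact regret coefficient that depends on neither the barrier weights nor the step size (Theorem 5).

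The deterministic results hold for all barriers with curvature $s^{-q}$, $q>1$, which Anonymous (2026) treated on the half-line. The criterion fails for general self-concordant barriers, although the square-summable margin remains sufficient for them on every convex body (Proposition 6).

**Relation to prior work.** The model and the question of policy equivalence are due to Anonymous (2026). Self-concordant regularization in online learning goes back to Abernethy et al. (2008), and inverse gap weights are familiar from bandit algorithms (Abe & Long, 1999; Foster & Rakhlin, 2020). Huang et al. (2017) obtain finite expected regret for follow-the-leader on polytopes under suitable stochastic costs. Abernethy et al. (2009) trace $\sqrt T$ lower bounds to ties.

Several geometric ingredients have precedents. Weed (2018) bounds entropic regularization error by vertex gaps. Allamigeon et al. (2022, Lemma 1.2) approximate log-barrier slacks by the max central path, and our slack estimate for $q=2$ is a version of that fact. Comparing policies requires the further two-sided control of *increments* proved here. We borrow barycentric subdivision from the Hilbert geometry of polytopes (Vernicos, 2014), where a different metric is shown to be bi-Lipschitz to a norm (see also Bernig, 2009). Our Hessian factorization is related to bounds on scaled projections (Stewart, 1989; Todd, 1990) and to layered least squares (Vavasis & Ye, 1996). The matrix in Theorem 5 integrates a Gaussian density over the walls of the normal fan. A curvature measure on these walls appears for contextual linear optimization in Ziliaskopoulos et al. (2026).

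## 2 CONTROLLER AND VERTEX GAPS

Let $P=\{z\in\mathbb R^d:s_j(z)\ge0,\ 1\le j\le K\}$ be a bounded full-dimensional polytope with vertex set $\mathcal V$. Each slack $s_j$ is affine, has gradient $a_j$, and is positive on $\operatorname{int}P$. We allow redundant constraints and nonsimple vertices. Fix $q>1$, and put $r=1/(q-1)$ and $p=r+1=qr$. The potential is

$$R(z)=\psi(z)+\sum_j\mu_j\mathcal B_q(s_j(z)),\qquad \mathcal B_2(s)=-\log s,\qquad \mathcal B_q(s)=\frac{s^{2-q}}{(q-1)(q-2)}\quad(q\ne2).\tag{1}$$

Here $\mu_j>0$, and $\psi$ is convex and $C^3$ on a neighborhood of $P$. Thus $\mathcal B_q'(s)=-rs^{-1/r}$ and $\mathcal B_q''(s)=s^{-q}$. The vertex theorem of Anonymous (2026) concerns $q=2$ and quadratic $\psi$.

Given $b_1\in\operatorname{int}P$, $\eta>0$, and the Bregman divergence $D_R$, the controller plays the minimizer $z_t$ of $\eta\langle m_t,z\rangle+D_R(z,b_t)$. After observing the cost $c_t$, it sets $b_{t+1}$ to the minimizer of $\eta\langle c_t,z\rangle+D_R(z,b_t)$. Adding an affine function to $\psi$ changes neither update, so we normalize $R=D_R(\cdot,b_1)\ge0$. Define

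$$\Phi(\theta)=\min_z\{\langle\theta,z\rangle+R(z)\},\qquad \Gamma(\theta)=\Phi(\theta)-\min_{z\in P}\langle\theta,z\rangle\ge0.$$

The minimizer $z(\theta)$ is interior, since at the boundary $R$ is infinite or has inward slope $-\infty$. The $a_j$ span $\mathbb R^d$, so $J(\theta)=[\nabla^2R(z(\theta))]^{-1}$ exists. We have $\Phi(0)=0$, $\nabla\Phi=z$ and $\nabla z=-J$. With $S_t=\sum_{i\le t}c_i$ and $\theta_t=\eta S_t$,

$$b_{t+1}=z(\theta_t),\qquad z_t=z(\theta_{t-1}+\eta m_t).\tag{2}$$

Write $\ell_t(m)=\langle c_t,z(\theta_{t-1}+\eta m)\rangle$, $L_T(m)=\sum_{t\le T}\ell_t(m_t)$, and $\operatorname{Reg}_T(m)=L_T(m)-\min_{z\in P}\langle S_T,z\rangle$. Policies are always compared on the same costs.

We assume $\|c_t\|\le G$, call hints *admissible* if $\|m_t\|\le H$, where $H>0$, and fix $\beta\ge\eta\max\{G,H\}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $P,R,b_1,\beta$. In Sections 5, 7 and 8, and in statements about growth rates in time, they may also depend on $\eta,G,H$ and the specified cost model.

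For a vertex $w$ and a constraint $j$, define

$$\Delta_w(\theta)=\langle\theta,w\rangle-\min_{z\in P}\langle\theta,z\rangle,\qquad \rho_w=(1+\Delta_w)^{-r},\qquad g_j=\min_{w\in\mathcal V:\,s_j(w)>0}\Delta_w.\tag{3}$$

We call $\rho=(\rho_w)_{w\in\mathcal V}$ the *inverse-gap vector*. The associated local norm is

$$N_\theta(c)=\sum_{w,w'\in\mathcal V}\frac{|\langle c,w-w'\rangle|}{(1+\Delta_w(\theta)+\Delta_{w'}(\theta))^p}.\tag{4}$$

Every gap is convex and $\operatorname{diam}(P)$-Lipschitz. If $\|u\|\le\beta$ and $v$ is a vertex with $\Delta_v(\theta)=O(1)$, then

$$N_{\theta+u}(c)\asymp N_\theta(c)\asymp\sum_w\frac{|\langle c,w-v\rangle|}{(1+\Delta_w(\theta))^p}.\tag{5}$$

The first comparison follows from the Lipschitz bound. For the second, keep the terms with $w'=v$ to get one direction, and split $w-w'=(w-v)-(w'-v)$ to get the other.

## 3 INVERSE GAPS ARE BI-LIPSCHITZ COORDINATES FOR THE ACTION

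**Theorem 1 (Global geometry of the action map).** *For all $\theta,\theta',c\in\mathbb R^d$,*

$$\|z(\theta)-z(\theta')\|\asymp\|\rho(\theta)-\rho(\theta')\|_1,\qquad s_j(z(\theta))\asymp(1+g_j(\theta))^{-r},\tag{6}$$

$$\|J(\theta)c\|\asymp N_\theta(c).\tag{7}$$

*If $\|c\|\le\beta$, both sides of (7) are comparable to $\|\rho(\theta+c)-\rho(\theta)\|_1$. For $q=2$,*

$$\Gamma(\theta)=\sum_j\mu_j\log(1+g_j(\theta))+O(1).\tag{8}$$

*For $q<2$, $\Gamma$ is bounded. For $q>2$, $1+\Gamma(\theta)\asymp(1+\|\theta\|)^{1-r}$.*

*Proof outline.* The action lies in a simplex of the barycentric subdivision. This simplex supplies a flag of faces and scales $1=\sigma_0\ge\dots\ge\sigma_d$. Every slack is comparable to one of these scales, and stationarity gives the same conclusion for every inverse gap. In a basis adapted to the flag, $J$ is a well-conditioned matrix times $\operatorname{diag}(\sigma_k^q)$, which gives (7). Consequently $z$ and $\rho$ assign comparable lengths to every curve. Convexity of the gaps converts lengths into distances. The full proof is in Appendix A. □

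Estimate (7) is stronger than a comparison of quadratic forms. Suppose the diagonal entries of a $2\times2$ matrix $J$ have orders $1$ and $t^{-2}$. Such a comparison permits an off-diagonal entry of order $t^{-1}$, which is not summable. Estimate (7) forces it to be $O(t^{-2})$ in the adapted basis.

## 4 THE VALUE OF HINTS ON EVERY COST SEQUENCE

Define the *gap variation* by

$$\delta_t=\|\rho(\theta_t)-\rho(\theta_{t-1})\|_1,\qquad W_T=\sum_{t=1}^T\delta_t.\tag{9}$$

Let $e_1,\dots,e_d$ be the standard basis. Maxima and minima over hints below range over admissible hints.

**Theorem 2 (Characterization of policy equivalence).** *There is $\kappa\in(0,1]$, depending only on $P,R,b_1,\beta$, such that for every cost sequence with $\|c_t\|\le G$ and every round,*

$$\max_m\ell_t(m)-\min_m\ell_t(m)\ \asymp\ \sum_{i=1}^d|\ell_t(\kappa He_i)-\ell_t(0)|\ \asymp\ H\delta_t.\tag{10}$$

*Every admissible hint sequence satisfies*

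$$|\operatorname{Reg}_T(m)-\Gamma(\theta_T)/\eta|\lesssim(G+H)W_T.\tag{11}$$

*If $H\ge G$, this is attained on both sides:*

$$\max_m\operatorname{Reg}_T(m)-\Gamma(\theta_T)/\eta\ \asymp\ \Gamma(\theta_T)/\eta-\min_m\operatorname{Reg}_T(m)\ \asymp\ HW_T.\tag{12}$$

*For every $H>0$, the following are equivalent:*

1. *$W_\infty<\infty$.*
2. *Any two admissible hint sequences have absolutely summable loss differences.*
3. *The constant hints $0,\kappa He_1,\dots,\kappa He_d$ have absolutely summable loss differences.*
4. *$\sum_t\|b_{t+1}-b_t\|<\infty$.*

*When they hold, $\operatorname{Reg}_T(m)-\Gamma(\theta_T)/\eta$ has a finite limit for every admissible $m$.*

*Proof.* We have $\nabla\ell_t(m)=-J(\theta_{t-1}+\eta m)\,\eta c_t$. Theorem 1 and (5) give

$$\|\nabla\ell_t(m)\|\asymp N_{\theta_{t-1}}(\eta c_t)\asymp\delta_t\qquad(\|m\|\le\max\{G,H\}).\tag{13}$$

This proves the upper bounds in (10).

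For the lower bounds, Appendix A.5 shows that $\|J(\theta+u)c-J(\theta)c\|\le(e^{L\|u\|}-1)\|J(\theta)c\|$ for a constant $L$. Choose $\kappa\le1/2$ with $e^{L\kappa\beta}-1\le1/(2d)$. Integration then gives, for any $m$ and any unit vector $e$,

$$\big|\ell_t(m+\kappa He)-\ell_t(m)-\kappa H\langle\nabla\ell_t(m),e\rangle\big|\le\frac{\kappa H}{2d}\|\nabla\ell_t(m)\|.\tag{14}$$

Take $m=0$ and sum over $e=e_i$. The middle expression in (10) is at least $\kappa H\|\nabla\ell_t(0)\|/2\gtrsim H\delta_t$. It is also at most $d$ times the left expression, so (10) follows.

Next put $\ell_t^\circ=\int_0^1\ell_t(uc_t)\,du=(\Phi(\theta_t)-\Phi(\theta_{t-1}))/\eta$. Telescoping gives

$$\operatorname{Reg}_T(m)-\Gamma(\theta_T)/\eta=\sum_{t\le T}\big(\ell_t(m_t)-\ell_t^\circ\big).\tag{15}$$

By (13), each summand is $O((G+H)\delta_t)$. This proves (11) and the convergence claim.

Suppose $H\ge G$. Every $uc_t$ with $0\le u\le1$ is admissible. For $u\le1/2$, so is the ball of radius $\kappa H$ around it. Apply (14) at $m=uc_t$ along the gradient and against it. Both $\max\ell_t-\ell_t(uc_t)$ and $\ell_t(uc_t)-\min\ell_t$ are then $\gtrsim H\delta_t$. For $u>1/2$ they are nonnegative. Integrating in $u$ and summing gives (12), because by (2) the rounds can be optimized separately.

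Finally, (10) makes statements 1–3 equivalent, and (6) gives $\|b_{t+1}-b_t\|\asymp\delta_t$. □

The constants are uniform as $\eta\to0$, so the theorem also covers step sizes tuned to the horizon. The extremal hints in (12) use knowledge of the current cost, whereas the hints in statement 3 use no information. For random costs with pre-round conditional mean $\bar c_t$, the same proof shows that the conditional expected loss varies over admissible hints by $\asymp\eta HN_{\theta_{t-1}}(\bar c_t)$.

## 5 THE SHARP MARGIN AT A VERTEX

For a face $F$, let $\nu_F$ be the sum of the $\mu_j$ with $s_j\equiv0$ on $F$. Say that the costs expose a vertex $v$ with margin $\gamma_t\ge0$ if

$$\langle S_t,z-v\rangle\ge\gamma_t\|z-v\|\qquad(z\in P,\ t\ge t_0).\tag{16}$$

**Corollary 3 (Margin threshold).** *Under (16), any two admissible hint sequences satisfy, for $n\ge t_0$,*

$$\sum_{t>n}|\ell_t(m_t)-\ell_t(m_t')|\lesssim\sum_{t>n}(1+\gamma_t)^{-p}.$$

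*If this series converges and $q=2$, then*

$$\operatorname{Reg}_T(m)=\frac1\eta\sum_{j:\,s_j(v)=0}\mu_j\log(1+g_j(\theta_T))+O(1).\tag{17}$$

*Conversely, fix any vertex $v$ and any nonnegative sequence $(\gamma_t)$ with bounded increments. Some bounded cost sequence satisfies (16) and has $\delta_t\asymp(1+\gamma_t)^{-p}$. Policy equivalence fails on it whenever the series diverges.*

*Proof.* Under (16), every vertex other than $v$ has gap $\gtrsim\gamma_t$. Each nonzero term of (4) involves such a vertex, so $\delta_t\asymp N_{\theta_t}(\eta c_t)\lesssim(1+\gamma_t)^{-p}$. Also $g_j(\theta_t)=0$ whenever $s_j(v)>0$. Now apply (8), (10) and (11).

For the converse, set $\gamma_0=0$ and suppose $|\gamma_t-\gamma_{t-1}|\le D$. Choose $\xi$ with $\langle\xi,z-v\rangle\ge\|z-v\|$ on $P$, and let

$$S_t=\big(\gamma_t+(D+1)\mathbf 1\{t\text{ odd}\}\big)\xi.$$

Then $c_t=\lambda_t\xi$ with $1\le|\lambda_t|\le2D+1$, and $1+\Delta_w(\theta_t)\asymp1+\gamma_t$ for $w\ne v$. Equation (5) gives the claimed order of $\delta_t$. □

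Let $q=2$. If in addition $\gamma_T\asymp\|S_T\|$, then (17) reads $(\nu_v/\eta)\log(1+\|S_T\|)+O(1)$. A linear margin therefore returns the regret law and the $O(1/n)$ tail of Anonymous (2026, Theorem 4). Estimate (7) returns its bound $\|J\|_{\rm op}=O(t^{-2})$, and hence its bound on $D_R(z_t,b_{t+1})+D_R(b_{t+1},z_t)=\eta\langle c_t-m_t,z_t-b_{t+1}\rangle$.

At $\gamma_t=\sqrt t$, the construction has $W_T\asymp\log T$ and $\Gamma(\theta_T)=\frac12\nu_v\log T+O(1)$. At the threshold, even the leading logarithmic term depends on the hints.

On a particular sequence, Theorem 2 can need much less than a margin condition. If every gap is monotone in time, then $W_\infty\le|\mathcal V|$. For example, take $P=[0,1]^d$ and $S_t=(t^{\alpha_1},\dots,t^{\alpha_d})$ with $0<\alpha_i\le1$. Every policy has regret $\eta^{-1}(\sum_i\mu_i\alpha_i)\log T+O(1)$, where $\mu_i$ is the weight of the constraint $z_i\ge0$.

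## 6 FACE REDUCTION NEEDS NO TANGENTIAL ASSUMPTION

Let $F$ be a nonempty proper face with direction space $U$. Obtain $R_F$ from $R$ by deleting the terms whose slacks vanish identically on $F$. Let $z_F(\theta)$ minimize $\langle\theta,z\rangle+R_F(z)$ over the relative interior of $F$. Define

$$g_F(\theta)=\min_{w\in\mathcal V\setminus F}\Delta_w(\theta),\qquad L_T^F(m)=\sum_{t\le T}\langle c_t,z_F(\theta_{t-1}+\eta m_t)\rangle.$$

**Theorem 4 (Reduction to an arbitrary face).** *For every $\theta$ and all admissible hints,*

$$\|z(\theta)-z_F(\theta)\|\asymp(1+g_F(\theta))^{-r},\qquad |L_T(m)-L_T^F(m)|\lesssim G\sum_{t=0}^{T-1}(1+g_F(\theta_t))^{-r}.\tag{18}$$

*If $m-m'\perp U$, then $|\ell_t(m)-\ell_t(m')|\lesssim\eta GH(1+g_F(\theta_{t-1}))^{-p}$.*

*Proof outline.* If $\xi$ exposes $F$, then $z(\theta+\tau\xi)\to z_F(\theta)$ as $\tau\to\infty$. Since (6) holds at all distances, it passes to this limit. Appendix B gives the details. □

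For $q=2$ and $g_F(\theta_t)\gtrsim t$, the cumulative error is $O(\log T)$, whatever the tangential costs do. Anonymous (2026, Appendix G.2) left the optimality of this order undecided. It is optimal: if $c_t=\xi$ for all $t$, the gaps are monotone, and Theorem 2 gives $L_T-L_T^F=\operatorname{Reg}_T=(\nu_F/\eta)\log T+O(1)$.

## 7 RANDOM TIES GIVE HINTS A SQUARE-ROOT VALUE

Let $q=2$, and let the costs be i.i.d. and bounded. Let $F$ be the face minimizing $\langle\mathbb Ec_1,\cdot\rangle$, possibly $P$ itself, and let $U$ be its direction space. Identify an edge $[v,w]$ of $F$ with the vector $e=w-v$, in either orientation. Let $C_e$ be the cone of $y\in U$ whose set of minimizers over $F$ is exactly that edge. Integrals over $C_e$ use Lebesgue measure on $U\cap e^\perp$, which is a unit point mass if $\dim U=1$.

**Theorem 5 (Stochastic dichotomy and exact coefficient).**

*(a) If $c_1\perp U$ almost surely, then almost surely $W_\infty<\infty$, and every admissible hint sequence has $\operatorname{Reg}_T(m)=(\nu_F/\eta)\log T+O(1)$. The implied constant is random.*

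*(b) Otherwise $\mathbb EW_T\asymp\sqrt T$ as $T\to\infty$.*

*(c) Suppose $\dim U\ge1$ and the projection of $c_1$ onto $U$ has a bounded density. Let $\varphi$ be the centered Gaussian density on $U$ with the same covariance. If the pairs $(m_t,c_t)$ are i.i.d. and the hints are admissible, then*

$$\lim_{T\to\infty}\frac{\mathbb E\operatorname{Reg}_T(m)}{\sqrt T}=\mathbb E\big[c_1^\top Ac_1-2m_1^\top Ac_1\big],\qquad A=\sum_{e\text{ edge of }F}\frac{ee^\top}{\|e\|}\int_{C_e}\varphi.\tag{19}$$

*Proof outline.* Vertices outside $F$ acquire linear gaps and contribute summably to $W_T$. Two vertices of $F$ with a noisy cost difference are nearly tied at time $t$ with probability $O(t^{-1/2})$. For (c), Theorem 4 reduces the controller first to $F$ and then to the nearly tied edge. Integrating across the tie eliminates the barrier. Appendix C contains the proof. □

Formula (19) identifies the best use of a context. Suppose $(x_t,c_t)$ are i.i.d., put $\bar c(x)=\mathbb E[c_1\mid x_1=x]$, and let the hint be a fixed function of $x_t$. The coefficient is minimized by $m=HA\bar c/\|A\bar c\|$, with any choice where $A\bar c=0$. For $H\ge G$, the calibrated hint $m=\bar c$ loses an additional

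$$2\,\mathbb E\big[H\|A\bar c\|-\bar c^\top A\bar c\big]\sqrt T+o(\sqrt T).$$

This complements the scalar paired-cost separation of Anonymous (2026, Theorem 6). In higher dimension, the conditional mean should be multiplied by $A$ before it is saturated.

## 8 WHAT SELF-CONCORDANCE ALONE PROVIDES

A $\nu$-self-concordant barrier is a convex $C^3$ function that diverges at the boundary and satisfies $|D^3R[h,h,h]|\le2(D^2R[h,h])^{3/2}$ and $(DR[h])^2\le\nu D^2R[h,h]$.

**Proposition 6 (General barriers).** *(a) On any convex body with any self-concordant barrier, condition (16) with $\sum_t(1+\gamma_t)^{-2}<\infty$ makes the loss differences of all admissible hint sequences absolutely summable.*

*(b) There are a self-concordant barrier on a rectangle and a constant cost sequence for which $W_\infty<\infty$, yet two constant hints have loss differences that are not absolutely summable.*

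Appendix D proves both parts. The second shows that the criterion in Theorem 2 cannot be derived from self-concordance alone.

## 9 CONCLUSION

For power barriers on polytopes, the variation of the inverse gaps measures the value of bounded hints in every round. Its finiteness is necessary and sufficient for policy equivalence. The sharp vertex margin, the general face reduction and the stochastic dichotomy all follow from the same description of the action map.

The comparison constants depend on the polytope and the potential, and we have not tracked their growth with dimension. The entropy endpoint $q=1$ is not covered, nor are partial feedback and costs that react to actions. The exact coefficient (19) is proved only under the stated density assumption.

## REPRODUCIBILITY STATEMENT

All results are proved in the text or the appendices. None relies on a numerical computation.

## AI USE STATEMENT

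An AI system derived the results and wrote this paper. The proofs have not been formally verified.

## A PROOF OF THE GLOBAL GEOMETRY THEOREM

### A.1 A flag adapted to the action

Fix $\theta$ and write $z=z(\theta)$. The barycentric subdivision covers $P$. Hence there are faces $F_0\subset\dots\subset F_d=P$, with $\dim F_k=k$, such that $z=\sum_k\alpha_kx_k$. Here $x_k$ is the average of the vertices of $F_k$, and the $\alpha_k$ are convex weights. Put $\sigma_k=\sum_{l\ge k}\alpha_l$. Because $z$ is interior,

$$1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_d>0.$$

There are finitely many flags, so constants that depend on the flag are uniform in $\theta$. Let $F_0=\{v\}$. For a constraint $j$ and a vertex $w$, define

$$k(j)=\min\{k:s_j\not\equiv0\text{ on }F_k\},\qquad k(w)=\min\{k:w\in F_k\}.$$

We have $s_j(x_k)=0$ for $k<k(j)$ and $s_j(x_k)>0$ otherwise. Therefore

$$s_j(z)\asymp\sigma_{k(j)}.\tag{20}$$

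The two indices are related by

$$k(j)=\min_{w:\,s_j(w)>0}k(w),\qquad k(w)=\max_{j:\,s_j(w)>0}k(j).\tag{21}$$

The first identity holds because a slack vanishes on a face exactly when it vanishes at all its vertices. It implies "$\ge$" in the second.

For "$\le$", suppose first that $k(w)\ge1$. The face $F_{k(w)-1}$ is cut out of $P$ by the slacks that vanish on it, and it does not contain $w$. One of those slacks is thus positive at $w$, and it has $k(j)\ge k(w)$. If $k(w)=0$, it suffices that some slack be positive at $w$. This holds because otherwise $P$ would be a cone.

### A.2 Gaps, slacks, and the common regret term

Stationarity reads

$$\theta+\nabla\psi(z)=\sum_jy_ja_j,\qquad y_j=r\mu_js_j(z)^{-1/r}\asymp\sigma_{k(j)}^{-1/r}.$$

Set $Y_w=\sum_jy_js_j(w)$. By (21), $Y_w\asymp\sigma_{k(w)}^{-1/r}$, and in particular $Y_v\asymp1$. Since $\nabla\psi$ is bounded on $P$,

$$\langle\theta,w-v\rangle=Y_w-Y_v+O(1)=Y_w+O(1).$$

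All $Y_w$ are positive, so $\Delta_v=O(1)$ and $\Delta_w=Y_w+O(1)$. As $\Delta_w\ge0$ and $Y_w\gtrsim1$, we get $1+\Delta_w\asymp Y_w$. Thus

$$\rho_w(\theta)\asymp\sigma_{k(w)}.\tag{22}$$

Combining (20)–(22) gives $(1+g_j)^{-r}=\max_{w:s_j(w)>0}\rho_w\asymp s_j(z)$. This is the slack estimate in (6).

Pairing stationarity with $z-v$ gives $\langle\theta,z-v\rangle=r\sum_j\mu_js_j(z)^{2-q}+O(1)$. Hence

$$\Gamma(\theta)=\sum_j\mu_j\big[rs_j(z)^{2-q}+\mathcal B_q(s_j(z))\big]+O(1).$$

For $q<2$ this is bounded. For $q=2$ the slack estimate turns it into (8). For $q>2$, the sum is comparable to $\sigma_d^{2-q}\ge1$. Since $\Gamma\ge0$, it follows that $1+\Gamma\asymp\sigma_d^{2-q}$. Finally, $\sigma_d\asymp\min_w\rho_w\asymp(1+\|\theta\|)^{-r}$ and $r(q-2)=1-r$.

### A.3 Factoring the inverse Hessian

Choose an orthonormal basis $u_1,\dots,u_d$ whose first $k$ vectors span the direction space of $F_k$, for each $k$. In this basis let $\Lambda=\operatorname{diag}(\sigma_1^q,\dots,\sigma_d^q)$ and

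$$M=\nabla^2R(z)=\nabla^2\psi(z)+\sum_j\mu_js_j(z)^{-q}a_ja_j^\top.$$

Since $\langle a_j,u_k\rangle=0$ for $k<k(j)$, equation (20) gives $\|\Lambda a_j\|\lesssim s_j(z)^q$. Therefore $\|\Lambda M\|_{\rm op}\lesssim1$.

For each $k\ge1$, apply (21) to a vertex of $F_k\setminus F_{k-1}$ to find $j_k$ with $k(j_k)=k$. The slack $s_{j_k}$ vanishes on $F_{k-1}$ but not on $F_k$. So the matrix with columns $a_{j_1},\dots,a_{j_d}$ is triangular with nonzero diagonal. The determinant is monotone on positive semidefinite matrices, and hence

$$\det M\ge\det\Big(\sum_{k=1}^d\mu_{j_k}s_{j_k}(z)^{-q}a_{j_k}a_{j_k}^\top\Big)\gtrsim\prod_{k=1}^d\sigma_k^{-q}.$$

Thus $\det(\Lambda M)\gtrsim1$, and Cramer's rule bounds $(\Lambda M)^{-1}$. From $J=(\Lambda M)^{-1}\Lambda$ we obtain

$$\|Jc\|\asymp\|\Lambda c\|,\qquad \|Ja_j\|\lesssim s_j(z)^q,\qquad \|J\|_{\rm op}\lesssim1.\tag{23}$$

By (5), (22) and $p=qr$,

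$$N_\theta(c)\asymp\sum_w\sigma_{k(w)}^q|\langle c,w-v\rangle|.$$

Each $w-v$ lies in the span of $u_1,\dots,u_{k(w)}$. The scales are nonincreasing, so each summand is $\lesssim\|\Lambda c\|$. Conversely, $u_k$ is a fixed linear combination of the vectors $w-v$ with $k(w)\le k$. Hence $\sigma_k^q|\langle c,u_k\rangle|\lesssim N_\theta(c)$ for every $k$. Together with (23), this proves (7).

### A.4 From derivatives to distances

Let $\theta(\tau)$ be a $C^1$ curve. The function $\min_P\langle\theta(\tau),\cdot\rangle$ is locally Lipschitz. Wherever it is differentiable, its derivative is $\langle\dot\theta,v\rangle$ for any minimizing vertex $v$, because $\Delta_v\ge0$ vanishes at that time. By (5) and (7), almost everywhere,

$$\Big\|\frac{d\rho}{d\tau}\Big\|_1=r\sum_w\frac{|\langle\dot\theta,w-v\rangle|}{(1+\Delta_w)^p}\asymp N_\theta(\dot\theta)\asymp\Big\|\frac{dz}{d\tau}\Big\|.\tag{24}$$

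First take $\theta(\tau)=-\nabla R((1-\tau)z(\theta)+\tau z(\theta'))$. The action moves along a straight segment, so integrating (24) gives $\|\rho(\theta)-\rho(\theta')\|_1\lesssim\|z(\theta)-z(\theta')\|$.

Now take $\theta(\tau)=(1-\tau)\theta+\tau\theta'$, and put $\varepsilon=\|\rho(\theta)-\rho(\theta')\|_1$. We claim that $\rho$ has length $O(\varepsilon)$ along this segment. Each gap is convex, so each $\rho_w$ is unimodal. Its total variation is

$$2\max_\tau\rho_w(\theta(\tau))-\rho_w(\theta)-\rho_w(\theta')\le2.$$

This proves the claim when $\varepsilon>1/2$.

Otherwise let $v$ be a vertex minimizing $\langle\theta,\cdot\rangle$. Then $\rho_v(\theta')\ge1-\varepsilon$, so $\Delta_v(\theta')\le C\varepsilon$. For every $w$,

$$\Delta_w(\theta(\tau))\ge\langle\theta(\tau),w-v\rangle=(1-\tau)\Delta_w(\theta)+\tau\big(\Delta_w(\theta')-\Delta_v(\theta')\big)\ge\min\{\Delta_w(\theta),\Delta_w(\theta')\}-C\varepsilon.$$

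The map $x\mapsto(1+x)^{-r}$ is decreasing and $r$-Lipschitz on $[0,\infty)$. The maximum of $\rho_w$ therefore exceeds its larger endpoint value by at most $rC\varepsilon$. Its variation is at most $|\rho_w(\theta)-\rho_w(\theta')|+2rC\varepsilon$, which proves the claim.

The length is also at least $\varepsilon$, so (24) yields

$$\|z(\theta)-z(\theta')\|\lesssim\int_0^1N_{\theta(\tau)}(\theta'-\theta)\,d\tau\asymp\varepsilon.$$

This completes (6). If $\|\theta'-\theta\|\le\beta$, the integral is comparable to $N_\theta(\theta'-\theta)$ by (5). Theorem 1 is proved. □

### A.5 Relative stability of the sensitivity

Along $\theta+\tau u$ we have $\dot z=-Ju$ and

$$\dot M=\nabla^3\psi[\dot z]-q\sum_j\mu_js_j^{-q-1}\langle a_j,\dot z\rangle a_ja_j^\top.$$

By symmetry of $J$ and (23), $|\langle a_j,\dot z\rangle|\lesssim s_j^q\|u\|$. A second use of (23) gives

$$\|J\dot M\|_{\rm op}\lesssim\Big(1+\sum_js_j^{q-1}\Big)\|u\|.$$

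The slacks are bounded and $q>1$, so $\|J\dot M\|_{\rm op}\le L\|u\|$ for a constant $L$. Since $\frac{d}{d\tau}(Jc)=-J\dot M(Jc)$, Grönwall's inequality gives

$$\|J(\theta+u)c-J(\theta)c\|\le(e^{L\|u\|}-1)\|J(\theta)c\|.$$

## B PROOF OF THE FACE REDUCTION

Choose $\xi$ whose set of minimizers over $P$ is $F$, and consider $\theta+\tau\xi$ as $\tau\to\infty$. The gap of each vertex outside $F$ diverges. The gap of a vertex $w\in F$ eventually equals

$$\Delta_w^F(\theta)=\langle\theta,w\rangle-\min_F\langle\theta,\cdot\rangle.$$

Thus $\rho(\theta+\tau\xi)$ converges. By (6), $z(\theta+\tau\xi)$ converges to some $z_*$.

If $s_j\equiv0$ on $F$, then $g_j\to\infty$. Otherwise $g_j$ stays bounded. The slack estimate in (6) therefore places $z_*$ in the relative interior of $F$. Project the stationarity equation onto $U$. This removes $\xi$ and all the deleted barrier terms. In the limit, $\theta+\nabla R_F(z_*)\perp U$. Strict convexity of $R_F$ on the face gives

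$$z(\theta+\tau\xi)\to z_F(\theta).\tag{25}$$

Passing to the limit in (6), with sums over vertices,

$$\|z(\theta)-z_F(\theta)\|\asymp\sum_{w\notin F}\rho_w(\theta)+\sum_{w\in F}\big|\rho_w(\theta)-(1+\Delta_w^F(\theta))^{-r}\big|.$$

If $g_F(\theta)>0$, the second sum vanishes and the first is comparable to $(1+g_F(\theta))^{-r}$. If $g_F(\theta)=0$, the right side lies between $1$ and $|\mathcal V|$. This proves the first part of (18). The second follows by summation, since a hint changes $g_F$ by at most $\beta\operatorname{diam}P$.

If $h=m-m'\perp U$, pairs of vertices within $F$ contribute nothing to $N_\theta(h)$. Hence $\|J(\theta)h\|\lesssim\|h\|(1+g_F(\theta))^{-p}$. Integrating $-\eta\langle c_t,Jh\rangle$ along the segment between the hints proves the last claim. □

## C PROOF OF THE STOCHASTIC THEOREM

Put $\xi=\mathbb Ec_1$. If $F=P$, set $z_F=z$ and $g_F=\infty$. For vertices $v\in F$ and $w\notin F$, the walk $\langle S_t,w-v\rangle$ has positive drift. Hoeffding's inequality and a union bound give constants $a,a',C>0$ with

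$$\Pr\{g_F(\theta_t)<at\}\le Ce^{-a't}.\tag{26}$$

### C.1 The dichotomy

In case (a), pairs of vertices within $F$ contribute nothing to $N_{\theta_t}(c_t)$. By (26) and Borel–Cantelli, almost surely $g_F(\theta_t)\ge at$ for all large $t$, and then $\delta_t=O(t^{-2})$. At those times every vertex of $F$ has gap zero. So $g_j(\theta_t)\asymp t$ if $s_j\equiv0$ on $F$, and $g_j(\theta_t)=0$ otherwise. Equations (8) and (11) prove (a).

For (b), use $\delta_t\asymp N_{\theta_t}(\eta c_t)$. By (26), pairs with a vertex outside $F$ contribute $O(t^{-2})$ in expectation. A pair $v,w\in F$ contributes zero if $\langle c_1,v-w\rangle=0$ almost surely. Otherwise $Z_t=\langle S_t,v-w\rangle$ is a centered walk with positive variance. The Berry–Esseen theorem bounds its probability of lying in any unit interval by $O(t^{-1/2})$. The pair contributes $\lesssim\mathbb E(1+|Z_t|)^{-2}\lesssim t^{-1/2}$. Summing gives $\mathbb EW_T\lesssim\sqrt T$.

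In case (b), at least one pair $v,w$ is of this last kind. The zero hint plays $b_t$, which is independent of $c_t$, so $\mathbb EL_T(0)\ge T\langle\xi,v\rangle$. By the central limit theorem, for large $T$,

$$\mathbb E\operatorname{Reg}_T(0)\ge\mathbb E\max\{0,Z_T\}\gtrsim\sqrt T.$$

Since $\Gamma(\theta_T)=O(\log T)$, equation (11) gives $\mathbb EW_T\gtrsim\sqrt T$.

### C.2 Reduction to the face and its edges

Let $(m,c)$ have the law of $(m_1,c_1)$, and define

$$f(\theta)=\mathbb E\int_0^1\big\langle c,\ z(\theta+\eta m)-z(\theta+u\eta c)\big\rangle\,du.$$

Define $f_F$ and $f_e$ in the same way, using $z_F$ and the action map $z_e$ of an edge. Let $X_t$ be the projection of $S_t$ onto $U$. It has mean zero, and $f_F(\theta_t)=f_F(\eta X_t)$. By (18) and (26), $\mathbb E|f(\theta_t)-f_F(\theta_t)|=O(1/t)$. Independence and (15) give

$$\mathbb E\operatorname{Reg}_T(m)=\sum_{t=0}^{T-1}\mathbb Ef_F(\eta X_t)+O(\log T).\tag{27}$$

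By (5) and (7), $|f(\theta)|\lesssim\sum_{w\ne w'}(1+\Delta_w+\Delta_{w'})^{-2}$. Apply this at $\theta+\tau\xi$ and use (25). If $v,w$ are the two best vertices of $F$ for $\theta$, we obtain

$$|f_F(\theta)|\lesssim(1+|\langle\theta,w-v\rangle|)^{-2}.\tag{28}$$

Similarly, apply (18) to an edge $e\subsetneq F$ at $\theta+\tau\xi$. Since $z_e(\theta+\tau\xi)=z_e(\theta)$, the limit gives

$$|f_F(\theta)-f_e(\theta)|\lesssim\Big(1+\min_{w'\in\mathcal V\cap F,\ w'\notin e}\Delta^F_{w'}(\theta)\Big)^{-1}.\tag{29}$$

If $e=F$, the left side is zero.

For $e=w-v$, write $z_e(\eta x)=v+\pi(\langle x,e\rangle)e$. The function $\pi$ decreases from $1$ to $0$. Consequently $\int_{\mathbb R}[\pi(s+s_1)-\pi(s+s_2)]\,ds=s_2-s_1$, and the integrand has constant sign. Writing $f_e(\eta x)=h_e(\langle x,e\rangle)$, Fubini's theorem gives

$$\int_{\mathbb R}h_e(s)\,ds=\mathbb E\Big[\tfrac12\langle c,e\rangle^2-\langle c,e\rangle\langle m,e\rangle\Big].\tag{30}$$

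### C.3 Integration across a tie

Let $k=\dim U$, and let $\varphi_t$ be the density of $X_t/\sqrt t$. We use the following consequence of Bhattacharya & Ranga Rao (1976, Theorem 19.2). For centered, bounded i.i.d. vectors with a bounded density, and every integer $l\ge3$,

$$\sup_y\,(1+\|y\|^l)\,|\varphi_t(y)-\varphi(y)|\to0.$$

In particular, $\varphi_t(y)\lesssim(1+\|y\|)^{-k-2}$ for large $t$.

Fix an unordered pair $\{v,w\}$ of distinct vertices of $F$, and put $e=w-v$. Let $\Omega$ be the set of $x\in U$ for which both $v$ and $w$ are strictly better than every other vertex of $F$. These sets partition $U$ up to a null set. Substitute

$$x=se/\|e\|^2+\sqrt t\,y,\qquad s\in\mathbb R,\quad y\in U\cap e^\perp.$$

The Jacobian is $t^{(k-1)/2}/\|e\|$, and $X_t$ has density $t^{-k/2}\varphi_t(x/\sqrt t)$. Therefore

$$\sqrt t\ \mathbb E\big[f_F(\eta X_t)\mathbf 1_\Omega(X_t)\big]=\frac1{\|e\|}\iint\mathbf 1_\Omega(x)\,f_F(\eta x)\,\varphi_t(x/\sqrt t)\,ds\,dy.$$

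By (28) and $\|x/\sqrt t\|\ge\|y\|$, the integrand is dominated by a multiple of $(1+|s|)^{-2}(1+\|y\|)^{-k-2}$, which is integrable.

No three vertices are collinear. Hence for almost every $y$, no third vertex ties with $v$ and $w$ under $\langle y,\cdot\rangle$. If some vertex is strictly better, then $\mathbf 1_\Omega(x)=0$ for large $t$. Otherwise $[v,w]$ is an edge and $y\in C_e$. In that case $\mathbf 1_\Omega(x)=1$ for large $t$, all other gaps in $F$ diverge, and (29) shows that the integrand tends to $h_e(s)\varphi(y)$.

Dominated convergence, (30), and summation over pairs give

$$\sqrt t\ \mathbb Ef_F(\eta X_t)\to\mathbb E\big[\tfrac12c^\top Ac-m^\top Ac\big].$$

Since $\sum_{1\le t<T}t^{-1/2}\sim2\sqrt T$, equation (27) proves (19). □

## D PROOFS FOR SELF-CONCORDANT BARRIERS

In this appendix $R$ is not normalized at $b_1$. The action minimizes $\langle\theta,z\rangle+R(z)$ with $\theta=\eta(S_{t-1}+m_t)-\nabla R(b_1)=\eta S_t+O(1)$.

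### D.1 The margin condition

We use two standard facts about a $\nu$-self-concordant barrier on a convex body (Nesterov & Nemirovskii, 1994, Chapter 2). At an interior point $z$, the body contains $z+h$ whenever $h^\top\nabla^2R(z)h\le1$. Also $\langle\nabla R(z),v-z\rangle\le\nu$ for every $v$ in the body.

Suppose $\langle\theta,x-v\rangle\ge\gamma\|x-v\|$ on the body, with $\gamma>0$. For $z=z(\theta)$ and any such $h$,

$$2\gamma\|h\|\le\gamma\|z+h-v\|+\gamma\|z-h-v\|\le2\langle\theta,z-v\rangle\le2\nu.$$

Maximizing over $h$ gives $\|J(\theta)\|_{\rm op}\le\nu^2/\gamma^2$. Summability forces $\gamma_t\to\infty$, so for large $t$ we may take $\gamma=\eta\gamma_t/2$ for all admissible hints. Loss differences are then $O(\gamma_t^{-2})$, which proves part (a).

### D.2 Failure of the gap criterion

On $(-1,1)\times(0,1)$, define

$$R_0=-\log(1-x^2)-\log y-\log(1-y),\qquad R=2R_0+\epsilon\,x\sin(\log y).$$

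The function $R_0$ is a $4$-self-concordant barrier, and $\|h\|_0^2:=D^2R_0[h,h]\ge2h_x^2+h_y^2/y^2$. For $k=1,2,3$, the $k$-th derivative of $x\sin(\log y)$ in direction $h$ is at most $C\|h\|_0^k$ in absolute value. Hence

$$D^2R[h,h]\ge(2-C\epsilon)\|h\|_0^2,\qquad |D^3R[h,h,h]|\le(4+C\epsilon)\|h\|_0^3,\qquad |DR[h]|\le(4+C\epsilon)\|h\|_0.$$

Since $4<2\cdot2^{3/2}$ and the perturbation is bounded, $R$ is a self-concordant barrier for small fixed $\epsilon>0$.

Take $c_t=(0,1)$. All gaps are monotone, so $W_\infty\le4$. Uniformly over admissible hints, stationarity gives

$$\frac{4x}{1-x^2}=O(1),\qquad \eta t+O(1)+\frac2{1-y}=\frac{2-\epsilon x\cos(\log y)}{y}.$$

Thus $x$ stays away from $\pm1$, $y\asymp1/t$, and $\log y=\log(2/(\eta t))+O(\epsilon)+o(1)$, with an absolute constant in $O(\epsilon)$.

The Hessian $M$ has $M_{12}=\epsilon\cos(\log y)/y$ and $0<\det M\le M_{11}M_{22}\lesssim t^2$. Consider the large $t$ with $\cos\log(2/(\eta t))\ge3/4$. For small $\epsilon$, every admissible hint then gives $\cos(\log y)\ge1/2$. The derivative of $\ell_t$ in the first hint coordinate is therefore

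$$-\eta J_{12}=\frac{\eta M_{12}}{\det M}\gtrsim\frac1t.$$

So $\ell_t((H,0))-\ell_t(0)\gtrsim1/t$ on these rounds. They contain the integers of infinitely many disjoint intervals with a fixed endpoint ratio greater than one, so their reciprocals have infinite sum. This proves part (b). □
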